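# Minimax contraction and honest credible balls from one fixed Gaussian prior, for any bounded injective operator and any compact ellipsoid

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Gaussian priors** are known to give optimal posterior contraction in linear inverse problems when the prior, the operator and the smoothness class share an eigenbasis, or are tied together by norm equivalences (link conditions). In the diagonal case, a prior of matching regularity does not even need rescaling as the noise vanishes.

**Aim:** To decide whether this survives when no relation between the operator and the smoothness class is assumed.

It does. Let the forward operator be bounded and injective after whitening the noise, and let the truth range over a compact subset of a Hilbert space. We construct one Gaussian prior, depending on the operator and the set but not on the noise level, such that at every noise level:

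- the posterior risk is within an absolute constant of the linear minimax risk, and of the full minimax risk if the set is an ellipsoid;
- the posterior variance is an upper bound for the true mean squared error;
- the 95% credible ball, without inflation, is a 95% confidence set.

We also show that one covariance, suitably rescaled, reproduces the rates of any given linear regularization method for all regularities above an arbitrarily small positive threshold. Laplacian-like problems with bounded measurable coefficients serve as an example.

## PROBLEM SET-UP - GENERAL CASE

Let $H,Y$ be real separable Hilbert spaces and let $A:H\to Y$ be **bounded and injective**. We observe

$$y=Au+\frac1{\sqrt n}\,\xi,\qquad n>0,\tag{IP}$$

where $\xi$ is white noise on $Y$. The problem of [1], with operator $\mathcal A^{-\ell}$ and noise covariance $C_1$, has this form whenever $A=C_1^{-1/2}\mathcal A^{-\ell}$ is bounded.

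- **Prior:** $u\sim\mathcal N(0,\tau^2C_0)$, where $C_0$ is trace class and may have a kernel.

- **Posterior:** $\mu^y=\mathcal N(m_n,C_n)$, where (see [3])
$$m_n=Ly,\qquad L=C_0A^*(AC_0A^*+n^{-1}\tau^{-2})^{-1},\qquad C_n=\tau^2(C_0-LAC_0).\tag{PM}$$

- **Credible ball:** $\mathcal B_n(\varepsilon)$ is the closed ball about $m_n$ with posterior mass $1-\varepsilon$.

For data generated by a true solution $u^\dagger$, the posterior risk is

$$S_n(u^\dagger)=\mathbb E\int\|u-u^\dagger\|^2\,\mu^y(du)=\mathbb E\|m_n-u^\dagger\|^2+\operatorname{tr}C_n .$$

By Markov's inequality, $\sqrt{S_n(u^\dagger)}$ is a posterior contraction rate.

The prior knowledge is $u^\dagger\in\Theta$, where $\Theta\subset H$ is **compact** and contains a nonzero element. We call $\Theta$ an *ellipsoid* if it is the closed unit ball of a Hilbert space compactly embedded in $H$. A *linear estimator* is a Hilbert-Schmidt operator $L:Y\to H$, with Hilbert-Schmidt norm $\|L\|_2$. The minimax and linear minimax risks are

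$$R(n)=\inf_{\hat u}\sup_{u\in\Theta}\mathbb E_u\|\hat u-u\|^2,\qquad R_{\rm lin}(n)=\inf_L\sup_{u\in\Theta}\Big\{\|u-LAu\|^2+\frac{\|L\|_2^2}{n}\Big\}.$$

No centred Gaussian prior can beat $R_{\rm lin}(n)$, even if it is redesigned for every $n$.

## POSTERIOR CONSISTENCY - DIAGONAL AND LINKED CASES

For $\mathcal A=-\Delta$ on an interval, white noise and a truth of Sobolev regularity $\gamma$, the minimax risk has order $n^{-2\gamma/(2\gamma+4\ell+1)}$. A fixed diagonal prior of regularity $\gamma$ attains it [1, 3]. For the direct problem this is due to Zhao [4]. The asymptotic coverage of credible balls in the diagonal case is studied in [3].

Agapiou, Larsson and Stuart [1, 2] replace diagonality by norm equivalences. They note two discrepancies with the diagonal theory: their rates need more regularity of the truth, and they saturate earlier. Later non-diagonal results [5, 6, 7] cover more truths and more priors, but still assume a link condition. The theorem of [8] gives sufficient conditions for a rate, to be checked for each prior.

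For an arbitrary operator and **one** noise level, convex duality produces a nearly least favourable Gaussian prior on a finite-dimensional ellipsoid [9, 10]. The whole shape of this prior changes with $n$. Adding up these covariances gives no evident control of the bias, which is not monotone in the prior covariance when the operators do not commute. We know of no earlier published result giving one prior for all noise levels without a structural assumption.

## POSTERIOR CONSISTENCY - NON-DIAGONAL CASE

**Theorem 1.** Let $A$ be bounded and injective, and let $\Theta$ be compact with a nonzero element. There is a trace class covariance $C_0$, depending only on $A$ and $\Theta$, such that the following hold for every constant $\tau\ge1$ and **every** $n>0$.

i) We have
$$R_{\rm lin}(n)\le\sup_{u^\dagger\in\Theta}\mathbb E\|m_n-u^\dagger\|^2\le\operatorname{tr}C_n\le 2\cdot10^5\,\tau^2R_{\rm lin}(n).$$
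Moreover, $R_{\rm lin}(n)\to0$ as $n\to\infty$.

ii) If $\Theta$ is an ellipsoid, then $\sup_\Theta S_n\le c\,\tau^2R(n)$ with an absolute constant $c$.

iii) Let $0<\varepsilon_0\le\frac12$. There is $\tau_0$, depending only on $\varepsilon_0$, such that for $\tau\ge\tau_0$
$$\inf_{u^\dagger\in\Theta}\mathbb P\big(u^\dagger\in\mathcal B_n(\varepsilon)\big)\ge1-\varepsilon\qquad\text{for all }\varepsilon\in[\varepsilon_0,\tfrac12].$$

The squared radius of $\mathcal B_n(\varepsilon)$ is at most $\operatorname{tr}C_n/\varepsilon$. Thus the single prior with $\tau=\tau_0$ gives confidence balls that shrink at the rate in (i).

**Observation:** priors diagonal in the singular basis of $A$ cannot do this. Take an orthonormal basis $\{f_k,g_k\}_{k\ge1}$ of $H=Y$, and put
$$Af_k=f_k,\qquad Ag_k=2^{-k}g_k,\qquad\Theta=\Big\{\sum_k c_k(f_k+g_k):\sum_k k^2c_k^2\le1\Big\}.$$
Estimating $c_k$ by $\langle y,f_k\rangle$ for $k\le n^{1/3}$ gives $R_{\rm lin}(n)=O(n^{-2/3})$. If $C_0$ commutes with $A$, then $\langle m_n,g_k\rangle$ is a multiple of $\langle y,g_k\rangle$. The maximal risk is then at least $\frac12\sup_k\min(k^{-2},4^k/n)$, which has order $(\log n)^{-2}$.

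If $\tau$ may depend on $n$, one covariance can follow a whole regularization method, truth by truth. Given linear estimators $L_1,L_2,\dots$, write
$$v_j=\max_{i\le j}\|L_i\|_2,\qquad \beta_j(u)=\sum_{i\ge j}8^{i-j}\|u-L_iAu\|\in[0,\infty].$$

**Theorem 2.** Let $A$ be bounded and injective. For any linear estimators $L_j$ and any numbers $\delta_j>0$, there are a trace class covariance $C_0$ and numbers $\lambda_j>0$ with the following property. For all $j$, $n$ and $u^\dagger\in H$, the choice $\tau^2=1/(n\lambda_j)$ gives
$$S_n(u^\dagger)\le\big(4\beta_j(u^\dagger)+\delta_j\|u^\dagger\|\big)^2+\frac{18v_j^2+\delta_j}{n}.$$

**Corollary.** Fix $\gamma_0>0$, and let $\mathcal H^\gamma$, $\gamma\ge\gamma_0$, be normed spaces continuously embedded in $H$. Suppose that linear estimators $L_h$, $0<h\le1$, satisfy
$$\|u-L_hAu\|\le c_\gamma h^\gamma\|u\|_\gamma\quad(\gamma\ge\gamma_0),\qquad\|L_h\|_2\le v(h),$$
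with $v\ge1$ nonincreasing. Then there is one $C_0$ such that, for every $\gamma\ge\gamma_0$ and a suitable $\tau=\tau(n,\gamma)$,
$$\sup_{\|u^\dagger\|_\gamma\le1}S_n(u^\dagger)\le c\inf_{0<h\le1}\Big\{h^{2\gamma}+\frac{v(h)^2}{n}\Big\},$$
with $c$ independent of $n$.

**Observation:** for this covariance there is no saturation, and the regularity required of the truth is as small as we please.

Both theorems rest on a deterministic fact. For a finite-dimensional $V\subset H$, the *least squares estimator on $V$* is $T=A^{-1}Q$, where $Q$ is the orthogonal projection onto $AV$. On badly chosen subspaces these estimators diverge even for exact data [11].

**Theorem 3.** Let $A$ be bounded and injective. For any linear estimators $L_j$ there are finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ of $H$ whose least squares estimators satisfy
$$\|T_j\|_2\le3v_j,\qquad\|u-T_jAu\|\le4\beta_j(u)\quad\text{for all }u\in H.$$

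**Observation:** the nesting is the essential point. It makes the increments $T_jy-T_{j-1}y$ independent, so the problem becomes diagonal in a system that is orthogonal in $Y$ but oblique in $H$.

## PROOFS - NESTED LEAST SQUARES

A seminorm $p$ on a Euclidean space is *quadratic* if $p^2$ is a quadratic form. We write $\operatorname{tr}(p^2|U)$ for the sum of $p^2$ over an orthonormal basis of the subspace $U$. The descending selection below is in the spirit of Cuculescu's construction for noncommutative martingales [12].

**Lemma 1.** Let $p,r$ be quadratic seminorms on a finite-dimensional Euclidean space $V$. There is an orthogonal decomposition $V=V'\oplus W$ such that, with $E$ the orthogonal projection onto $W$,
$$\operatorname{tr}(p^2|V')\le2\operatorname{tr}(r^2|V),\qquad p(Ex)^2+r(Ex)^2\le4p(x)^2\quad(x\in V).$$

*Proof.* Round each positive eigenvalue of $p^2$ up to an integer power of 2. This gives a quadratic seminorm $q$ with $p^2\le q^2\le2p^2$. Let $G_k$ be the eigenspace of $q^2$ for the eigenvalue $2^k$.

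We choose subspaces $W_k\subset G_k$, in decreasing order of $k$, so that $q^2-r^2$ is positive definite on $\bigoplus_{i\ge k}W_i$. Suppose $W_{>k}=\bigoplus_{i>k}W_i$ has been chosen, and put $U=W_{>k}\oplus G_k$. Extend $W_{>k}$ to a maximal subspace of $U$ on which $q^2-r^2$ is positive definite. Since it contains $W_{>k}$, this subspace has the form $W_{>k}\oplus W_k$ with $W_k\subset G_k$.

Let $d_k$ be the codimension of $W_k$ in $G_k$. By Sylvester's law of inertia, $d_k$ is the number of eigenvalues of $r^2$ relative to $q^2$ on $U$ that are at least 1. Bounding this number by the sum of all these eigenvalues gives
$$d_k\le\sum_{i\ge k}2^{-i}\operatorname{tr}(r^2|G_i).$$

Put $W=\bigoplus_kW_k$ and $V'=W^\perp$. Then
$$\operatorname{tr}(p^2|V')\le\sum_k2^kd_k\le\sum_i\operatorname{tr}(r^2|G_i)\sum_{k\le i}2^{k-i}\le2\operatorname{tr}(r^2|V).$$
The projection $E$ preserves every eigenspace of $q^2$, so $q(Ex)\le q(x)$. Both $p$ and $r$ are at most $q$ on $W$. Hence $p(Ex)^2+r(Ex)^2\le2q(x)^2\le4p(x)^2$. ∎

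**Proof of Theorem 3.** Let $D=\{u\in H:\beta_1(u)<\infty\}$, a linear space. Outside $D$ the bias bound is trivial. Put $K_i=L_iA$, and define quadratic seminorms on $D$ by
$$p_j(x)^2=\sum_{i\ge j}\|x-K_ix\|^2,\qquad r_j(x)^2=\sum_{i\le j}2^{i-j}\|K_ix\|^2,\qquad s_j^2=p_j^2+r_j^2 .$$
By Cauchy-Schwarz,
$$\|x-K_jx\|\le\|x-K_{j+1}x\|+\|K_{j+1}x\|+\|K_jx\|\le2s_{j+1}(x).$$
Also $r_j^2\le2r_{j+1}^2$ and $\|x\|\le p_j(x)+r_j(x)$. Therefore
$$s_j^2\le6s_{j+1}^2,\qquad\|x\|\le\sqrt2\,s_j(x).\tag{1}$$

*Step 1: finitely many levels.* Fix $m$ and a finite-dimensional $V\subset D$, equipped with the inner product $\langle Ax,Ax'\rangle$. Put $V_{m+1}=V$. For $j=m,\dots,1$, apply Lemma 1 to $p_j,r_j$ on $V_{j+1}$ to obtain $V_{j+1}=V_j\oplus W_j$. Let $T_j=A^{-1}Q_j$ be the least squares estimator on $V_j$.

The map $A$ sends orthonormal systems of $V$ to orthonormal systems of $Y$. Hence $\operatorname{tr}(r_j^2|V_{j+1})\le\sum_{i\le j}2^{i-j}\|L_i\|_2^2\le2v_j^2$, and Lemma 1 gives
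$$\sum_{i\ge j}\|T_j-L_iQ_j\|_2^2=\operatorname{tr}(p_j^2|V_j)\le4v_j^2.\tag{2}$$
The term $i=j$ shows that $\|T_j\|_2\le3v_j$.

Let $u\in V$. Then $u_j=T_jAu$ is the orthogonal projection of $u$ onto $V_j$. Put $e_j=u-u_j$, so that $e_{m+1}=0$. The vector $e_j-e_{j+1}$ is the projection of $u_{j+1}$ onto $W_j$. By Lemma 1,
$$s_j(e_j-e_{j+1})\le2p_j(u_{j+1})\le2p_j(u)+2s_j(e_{j+1}).$$
Using (1) and $3\sqrt6<8$, we get
$$s_j(e_j)\le2p_j(u)+8s_{j+1}(e_{j+1}).$$
Iterating, and using $p_i(u)\le\sum_{l\ge i}\|u-K_lu\|$,
$$\|e_j\|\le2\sqrt2\sum_{i\ge j}8^{i-j}p_i(u)\le2\sqrt2\cdot\tfrac87\,\beta_j(u)\le4\beta_j(u).$$

*Step 2: the limit.* With the norm $\|u\|+\beta_1(u)$, the space $D$ embeds isometrically in $\ell^1(H)$, so it has a dense sequence $(x_k)$. Apply Step 1 with $m$ levels and $V=\operatorname{span}(x_1,\dots,x_m)$, and call the resulting operators $T_j^m,Q_j^m$.

Fix $j$. The rank of $Q_j^m$ equals $\|AT_j^m\|_2^2\le9\|A\|^2v_j^2$. By (2), for all $N$ and $m\ge j$ there is $i\in[j,j+N)$ with
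$$\|Q_j^m-AL_iQ_j^m\|\le2\|A\|v_j/\sqrt N .$$
The operators $AL_i$ are compact. So the union over $m$ of the unit balls of the ranges of $Q_j^m$ is totally bounded, and orthonormal bases of these ranges have convergent subsequences.

Along a diagonal subsequence, for every $j$, the operators $Q_j^m$ therefore converge in norm to a finite rank orthogonal projection $Q_j$, and $T_j^m$ converges weakly in the Hilbert-Schmidt space to some $T_j$. The ranges of the $Q_j$ are nested, and $AT_j=Q_j$. Thus $T_j$ is the least squares estimator on $V_j=A^{-1}Q_jY$.

By weak lower semicontinuity, $\|T_j\|_2\le3v_j$ and the bias bound holds at every $x_k$. It extends to $D$ by density. ∎

## PROOFS - CONTRACTION

Let $T_0=0$, and let $T_1,T_2,\dots$ be least squares estimators on a finite or infinite sequence of nested subspaces. Put $B_j=T_j-T_{j-1}$ and $w_j=\|B_j\|_2$. The operators $AB_j$ are mutually orthogonal projections, and $B_j=B_jAB_j$. Hence $B_iB_j^*=0$ for $i\ne j$, and $\sum_{i\le j}w_i^2=\|T_j\|_2^2$.

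We place a $g$-prior in the sense of Zellner [13] on each increment:
$$C_0=\sum_j\mu_jB_jB_j^*,\qquad\mu_j>0,\qquad\sum_j\mu_jw_j^2<\infty .$$
Then $C_0A^*=\sum\mu_jB_j$ and $AC_0A^*=\sum\mu_jAB_j$. With $\theta_j=(1+n\tau^2\mu_j)^{-1}$, formula (PM) becomes
$$L=\sum_j(1-\theta_j)B_j,\qquad C_n=\frac1n\sum_j(1-\theta_j)B_jB_j^*=\tau^2\sum_j\theta_j\mu_jB_jB_j^*.\tag{3}$$
The sampling covariance of $m_n$ is $\Sigma_n=n^{-1}LL^*$, and
$$C_n-\Sigma_n=\tau^2\sum_j\theta_j^2\mu_jB_jB_j^*\ge0.\tag{4}$$

**Proof of Theorem 1(i).**

*Step 1: the levels.* Let $b_0=\max_\Theta\|u\|$ and $b_j=16^{-j}b_0$. Consider the linear estimators with $\sup_\Theta\|u-LAu\|\le b_j$. They form a closed convex set.

This set is nonempty. By compactness, some finite rank orthogonal projection $\sum_k\langle\cdot,f_k\rangle f_k$ approximates the identity on $\Theta$ within $b_j/2$. Since $A$ is injective, each $f_k$ can be approximated arbitrarily well by a vector $A^*g_k$. Take $L=\sum_k\langle\cdot,g_k\rangle f_k$.

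Let $L_j$ be the element of least norm. Then $v_j=\|L_j\|_2$ is nondecreasing, with $v_0=0$, and
$$R_{\rm lin}(n)\le\inf_{j\ge0}\big(b_j^2+v_j^2/n\big)\le256\,R_{\rm lin}(n).\tag{5}$$
For the second inequality, let $L$ have maximal bias $b>0$, and take the least $j\ge0$ with $b_{j+1}<b$. Then $b_j<16b$ and $v_j\le\|L\|_2$. If $b=0$, let $j\to\infty$. The first inequality shows that $R_{\rm lin}(n)\to0$.

Theorem 3 gives nested spaces $V_j$ with
$$\|T_j\|_2\le3v_j,\qquad\sup_\Theta\|u-T_jAu\|\le8b_j .$$
Since $8b_1<b_0$, the space $V_1$ is nonzero.

*Step 2: thinning.* Write $t(V_j)=\|T_j\|_2^2$. This quantity increases strictly with the space. Only finitely many of its values lie below any bound, because $\dim V_j\le\|A\|^2t(V_j)$. We select spaces $U_1\subset U_2\subset\cdots$ among the $V_j$ such that

- $t(U_{k+1})\ge2t(U_k)$;
- each $V_j$ lies in some $U_k$ with $t(U_k)\le2t(V_j)$.

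If $t$ takes finitely many values, keep the largest, then the largest that is at most half of it, and so on. Otherwise, run this procedure down from the $m$-th value, and pass to a subsequence of $m$ along which the status of each value stabilizes. Both properties persist, since each interval $[t,2t]$ contains finitely many values.

From now on $T_k,B_k,w_k$ refer to the spaces $U_k$, with $U_0=0$. Put $a_0=b_0$. For $k\ge1$, put $a_k=b_j$, where $j$ is the last index with $V_j=U_k$. If there is no last index, put $a_k=0$; this happens exactly for the final space of a finite sequence. Then
$$a_{k+1}\le a_k/16,\qquad w_{k+1}\ge w_k>0,\qquad\sup_\Theta\|u-T_kAu\|\le8a_k.\tag{6}$$
Moreover, for every $j\ge0$ there is $k$ with $a_k\le b_j$ and $\|T_k\|_2^2\le18v_j^2$.

*Step 3: the prior and its spread.* Define $C_0$ by
$$\mu_k=\big(26\,a_{k-1}/w_k\big)^2 .$$
It is trace class and does not depend on $n$. For $j$ and $k$ as above, (3) gives
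$$\operatorname{tr}C_n\le\frac1n\sum_{i\le k}w_i^2+26^2\tau^2\sum_{i>k}a_{i-1}^2\le\frac{18v_j^2}{n}+679\,\tau^2b_j^2 .$$
By (5), $\operatorname{tr}C_n\le679\cdot256\,\tau^2R_{\rm lin}(n)\le2\cdot10^5\tau^2R_{\rm lin}(n)$.

*Step 4: the bias.* Let $u\in\Theta$. By (6), $u=\sum_kB_kAu$ and $\|B_kAu\|\le8.5\,a_{k-1}$. By (3),
$$\|u-LAu\|\le8.5\sum_kx_k,\qquad x_k=\theta_ka_{k-1}.$$
We have $z_k/2\le x_k\le z_k$, where
$$z_k=\min\Big(a_{k-1},\ \frac{w_k^2}{26^2\,n\tau^2a_{k-1}}\Big).$$
By (6), at each step the first entry of this minimum decreases by a factor at least 16, and the second increases by a factor at least 16. So $\sum z_k$ is at most $\frac{16}{15}$ times the sum of at most two of its terms. It follows that $\sum x_k\le\frac{32}{15}\sqrt2\,(\sum x_k^2)^{1/2}$.

Since $8.5\cdot\frac{32}{15}\sqrt2<26$, equation (4) gives
$$\|u-LAu\|^2\le26^2\sum_kx_k^2=\tau^{-2}\operatorname{tr}(C_n-\Sigma_n).\tag{7}$$
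Adding $\operatorname{tr}\Sigma_n$ yields $\mathbb E\|m_n-u\|^2\le\operatorname{tr}C_n$ for $\tau\ge1$. The first inequality in (i) holds because $m_n$ is linear. ∎

We shall use the following bound twice. For a nonzero centred Gaussian vector $Z$ in $H$,
$$\mathbb P\big(\|Z\|^2\le s\,\mathbb E\|Z\|^2\big)\le\sqrt{es}.\tag{8}$$
Indeed, if $\mathbb E\|Z\|^2=1$, then $\mathbb Ee^{-\lambda\|Z\|^2}\le(1+2\lambda)^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2s)$.

**Proof of Theorem 1(ii).** By (i), $S_n\le2\operatorname{tr}C_n$ on $\Theta$. It remains to show that $R_{\rm lin}\le176R$ for ellipsoids. In finite dimensions this comparison is known, with a better constant [10]. For completeness we give a proof along the lines of [9].

By Fan's minimax theorem [14], $R_{\rm lin}(n)=\sup_\pi\rho(\pi)$, where $\pi$ ranges over finitely supported probabilities on $\Theta$ and
$$\rho(\pi)=\inf_L\Big\{\int\|u-LAu\|^2\,\pi(du)+\|L\|_2^2/n\Big\}.$$
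The theorem applies because the expression in braces is affine in $\pi$, and convex and weakly lower semicontinuous in $L$. Also, $L$ may be confined to the weakly compact ball $\|L\|_2^2\le nb_0^2$.

For $\pi=\sum\pi_i\delta_{u_i}$, use as a prior the law of $U=\frac12\sum\sqrt{\pi_i}\,g_iu_i$, with independent standard normal $g_i$. In the Hilbert norm defining $\Theta$, the mean square of $U$ is at most $\frac14$. So $\mathbb P(U\notin\Theta)\le\frac14$.

The posterior mean is linear, so the posterior covariance has trace at least $\rho(\pi)/4$. By Anderson's inequality and (8) with $s=1/11$, every estimator satisfies $\|\hat u-U\|^2\ge\rho(\pi)/44$ with probability at least $\frac12$. Hence, at some truth in $\Theta$, its squared error is this large with probability at least $\frac14$. Thus $R(n)\ge\rho(\pi)/176$. ∎

**Proof of Theorem 2.** Take $T_j$ from Theorem 3, and put $\eta_j=\delta_j/(2+2\|A\|)$. Choose $\mu_1,\lambda_1,\mu_2,\lambda_2,\dots$ in this order, so small that for all $j$
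$$\lambda_j\sum_{i\le j}\frac{w_i}{\mu_i}\le\eta_j,\qquad\sum_{i>j}\mu_i(w_i+w_i^2)\le\lambda_j\eta_j .$$
For $\tau^2=1/(n\lambda_j)$ we have $\theta_i\le\lambda_j/\mu_i$ and $1-\theta_i\le\mu_i/\lambda_j$. By (3) and (4),
$$\|L-T_j\|\le2\eta_j,\qquad\operatorname{tr}\Sigma_n\le\operatorname{tr}C_n\le(9v_j^2+\eta_j)/n .$$
Insert these bounds and Theorem 3 into $S_n(u)=\|u-LAu\|^2+\operatorname{tr}\Sigma_n+\operatorname{tr}C_n$. ∎

**Proof of the Corollary.** Apply Theorem 2 to $L_{h_j}$, with $h_j=16^{(1-j)/\gamma_0}$ and $\delta_j=e^{-j^2}$. For $\gamma\ge\gamma_0$ we have $\beta_j(u)\le2c_\gamma h_j^\gamma\|u\|_\gamma$ and $\delta_j=O(h_j^\gamma)$. For each $h\in(0,1]$ there is $j$ with $h\le h_j<16^{1/\gamma_0}h$, and then $v_j\le v(h)$. ∎

## PROOFS - COVERAGE

Inequality (7) compares the bias with the excess of the posterior covariance over the sampling covariance. The next lemma turns this into a comparison of quantiles that is uniform in the dimension.

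**Lemma 2.** For each $\varepsilon_0\in(0,\frac12]$ there is $\eta>0$ with the following property. Let $Z,Z'$ be independent nonzero centred Gaussian vectors in $H$, and let $b\in H$ satisfy $\|b\|^2\le\eta\,\mathbb E\|Z'\|^2$. If $\varepsilon\in[\varepsilon_0,\frac12]$ and $\mathbb P(\|Z+Z'\|^2\le t)=1-\varepsilon$, then $\mathbb P(\|Z+b\|^2\le t)\ge1-\varepsilon$.

*Proof.* Let $\Sigma$ be the covariance of $Z$, with eigenvalues $s_i$. Put
$$X=\|Z\|^2,\qquad\sigma^2=\operatorname{Var}X=2\sum s_i^2,\qquad m=\mathbb E\|Z'\|^2,\qquad M=10^6/\varepsilon_0 .$$
Note that $4\|\Sigma\|\le3\sigma$. We require $\eta\le1/200$.

*Case 1: $m\ge M\sigma$.* The variables $X+2\langle Z,Z'\rangle$ and $X+2\langle Z,b\rangle$ have mean $\mathbb EX$ and variance at most $\sigma^2+3\sigma m\le4m^2/M$. By Chebyshev's inequality, each is within $m/200$ of $\mathbb EX$ with probability at least $1-\varepsilon_0/4$.

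By (8), $\|Z'\|^2>m/44$ with probability at least $\frac34$. Hence $\|Z+Z'\|^2>\mathbb EX+m/100$ with probability greater than $\frac12$, which forces $t\ge\mathbb EX+m/100$. On the other hand, $\|Z+b\|^2\le\mathbb EX+m/100$ with probability at least $1-\varepsilon_0/4$. This settles Case 1.

*Case 2: $m<M\sigma$.* For $x\in H$ with coordinates $x_i$ in an eigenbasis of $\Sigma$,
$$\mathbb Ee^{-\lambda\|Z+x\|^2}=\mathbb Ee^{-\lambda X}\,\exp\Big(-\sum_i\frac{\lambda x_i^2}{1+2\lambda s_i}\Big).$$
The last factor is the Laplace transform of a variable $\zeta_x\ge0$. This is the classical Poisson mixture form of the noncentral chi-square law: the $i$-th summand of $\zeta_x$ is compound Poisson with exponential jumps, or constant if $s_i=0$. The mean of $\zeta_x$ is $\|x\|^2$ and its variance is $4\langle\Sigma x,x\rangle$.

Thus $\|Z+b\|^2$ and $\|Z+Z'\|^2$ have the laws of $X+\zeta_b$ and $X+\zeta'$, where $\zeta_b,\zeta'\ge0$ are independent of $X$, and
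$$\mathbb E\zeta_b\le\eta m,\qquad\mathbb E\zeta'=m,\qquad\mathbb E\zeta'^2\le3m^2+3\sigma m.$$

Let $F$ be the distribution function of $X$. Then $F(t)\ge1-\varepsilon\ge\frac12$. Put $h(z)=F(t)-F(t-z)$. We must prove that $\mathbb Eh(\zeta_b)\le\mathbb Eh(\zeta')$.

The function $r\mapsto\mathbb P(\|Z\|\le r)$ is nondecreasing and log-concave, so $F$ is log-concave. Hence $\psi(z)=\log F(t)-\log F(t-z)$ is convex. It vanishes at 0, and $h=F(t)(1-e^{-\psi})$.

*Upper bound.* The Carbery-Wright inequality [15] states that a quadratic polynomial $P$ in Gaussian variables satisfies $\mathbb P(|P|\le s(\mathbb EP^2)^{1/2})\le C\sqrt s$, with an absolute constant $C$. Being dimension-free, it applies to $X-t$. So $h(c\sigma)\le\frac14$ for an absolute $c>0$, and therefore $\psi(c\sigma)\le\log2$.

By convexity, $h(z)\le\psi(z)\le z/(c\sigma)$ for $0\le z\le c\sigma$. For larger $z$, the bound $h(z)\le z/(c\sigma)$ is trivial. Hence
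$$\mathbb Eh(\zeta_b)\le\frac{\eta m}{c\sigma}.$$

*Lower bound.* Put $\kappa=\varepsilon_0^{3/2}/12$. We claim that
$$\mathbb Eh(\zeta')\ge\frac{\kappa m}{14M\sigma}.$$
Since $\mathbb Eh(\zeta')=F(t)-(1-\varepsilon)$ and $m<M\sigma$, this is clear if $F(t)\ge1-\varepsilon_0/2$.

Suppose that $F(t)<1-\varepsilon_0/2$. Since $t$ is at least a median of $X$, we have $t\ge\mathbb EX-\sigma$. By Chebyshev's inequality,
$$F\big(t+3\sigma/\sqrt{\varepsilon_0}\big)\ge1-\varepsilon_0/4\ge F(t)+\varepsilon_0/4 .$$
Concavity of $\log F$ now gives $\psi(z)\ge\kappa z/\sigma$ for $z\ge0$. Using $1-e^{-x}\ge x/(1+x)$, we get $h(z)\ge\frac\kappa2\cdot\frac z{\sigma+z}$. By Cauchy-Schwarz,
$$\mathbb E\frac{\zeta'}{\sigma+\zeta'}\ge\frac{m^2}{\sigma m+\mathbb E\zeta'^2}\ge\frac m{4\sigma+3m}\ge\frac m{7M\sigma},$$
which proves the claim.

The lemma follows with $\eta=\min\{1/200,\ c\kappa/(14M)\}$. ∎

**Proof of Theorem 1(iii).** Take $\tau_0=\eta^{-1/2}$. Apply Lemma 2 with $Z\sim\mathcal N(0,\Sigma_n)$, $Z'\sim\mathcal N(0,C_n-\Sigma_n)$ and $b=LAu^\dagger-u^\dagger$. Both vectors are nonzero, and the hypothesis on $b$ follows from (7). The law of $Z+Z'$ is the centred posterior, and the law of $Z+b$ is that of $m_n-u^\dagger$. ∎

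## RATES OF CONVERGENCE - ROUGH COEFFICIENTS

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $(\nu_k,\phi_k)$ be the eigenpairs of the Dirichlet Laplacian $-\Delta$, so that $\nu_k\asymp k^{2/d}$. Define $\mathcal H^\gamma$ by the norm $\|u\|_\gamma^2=\sum\nu_k^\gamma\langle u,\phi_k\rangle^2$.

Let $\mathcal A=-\nabla\cdot a\nabla$ with Dirichlet conditions, where $a$ is symmetric, measurable and satisfies $\Lambda^{-1}\le a\le\Lambda$. Consider (IP) on $L^2(\Omega)$ with $A=\mathcal A^{-\ell}$ and any $\ell>0$. The link condition $\|Au\|\asymp\|u\|_{-2\ell}$ fails in general. For $\ell=1$ it would force $\mathcal A$ and $\Delta$ to have the same domain, which is false for a scalar coefficient with a jump.

**Theorem 4.** In this setting, for every $\gamma>0$, the minimax risk over the unit ball of $\mathcal H^\gamma$ satisfies
$$R(n)\asymp n^{-\frac{2\gamma}{2\gamma+4\ell+d}},\qquad n\ge1.$$
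The fixed prior of Theorem 1 attains this rate, with the coverage of Theorem 1(iii). For each $\gamma_0>0$, a single covariance attains the rate for all $\gamma\ge\gamma_0$ after rescaling by $\tau(n,\gamma)$.

*Proof.* We use an oversampled projection, as in generalized sampling [16]. Let $P_h$ be the orthogonal projection onto $F_h=\operatorname{span}\{\phi_k:\nu_k\le h^{-2}\}$. Let $E_h$ be the spectral projection of $\mathcal A$ for $[0,4\Lambda h^{-2}]$. For $x\in F_h$,
$$\|x-E_hx\|^2\le\frac{h^2}{4\Lambda}\|\mathcal A^{1/2}x\|^2\le\tfrac14\|x\|^2 .$$
Hence $G_h=P_hE_h|_{F_h}\ge\frac34$. Put $L_h=G_h^{-1}P_h\mathcal A^\ell E_h$. Then $L_hA$ is the identity on $F_h$ and has norm at most $\frac43$. Since $\dim F_h\lesssim h^{-d}$,
$$\|u-L_hAu\|\le\tfrac73h^\gamma\|u\|_\gamma,\qquad\|L_h\|_2^2\lesssim h^{-d-4\ell}.$$
Optimizing in $h$, all the upper bounds follow from Theorem 1 and the Corollary.

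For the lower bound, choose a $k$-dimensional subspace $U\subset\operatorname{span}(\phi_1,\dots,\phi_{2k})$ orthogonal to the first $k$ eigenfunctions of $\mathcal A$. On $U$ we have $\|x\|_\gamma\lesssim k^{\gamma/d}\|x\|$ and, by the min-max principle, $\|Ax\|\lesssim k^{-2\ell/d}\|x\|$. If $L$ has maximal bias $b$ on the unit ball of $\mathcal H^\gamma$, then
$$\sqrt k\le\|(I-LA)|_U\|_2+\|LA|_U\|_2\lesssim\sqrt k\,k^{\gamma/d}\,b+k^{-2\ell/d}\|L\|_2 .$$
Thus $R_{\rm lin}(n)\gtrsim\min(k^{-2\gamma/d},k^{1+4\ell/d}/n)$. Take $k=\lceil n^{d/(2\gamma+4\ell+d)}\rceil$ and use $R_{\rm lin}\le176R$. ∎

**Observation:** for $d=1$ this is exactly the diagonal rate, obtained with no regularity of the coefficient.

The results have several limits. The covariances are built from the operator, so the theorems make no claim about a prescribed prior such as a power of the Laplacian. The absolute constants are large and have not been optimized. In the Corollary, $\tau$ is chosen from $\gamma$, as in [1], and not from the data. The smooth-noise regime of [1], in which $C_1^{-1/2}\mathcal A^{-\ell}$ is unbounded, is not covered.
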